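# Signal Capture without Gaussianity: One-Sided Universality for Kernel Ridge Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

For Gaussian observations, the mean predictor of Kernel Ridge Regression (KRR) is governed by one number, the Signal Capture Threshold (SCT), which can be estimated from the Gram matrix. For actual point evaluations, each principal component has its own threshold. These thresholds, the SCT and its estimate can all differ. We ask whether they are still ordered.

They are, for every stationary kernel on a torus and every dot-product kernel on a sphere or hypercube with uniform inputs, in any dimension and at any sample size and ridge. Up to a shift of two observations, the estimate targets the smallest of the true thresholds, and this target never exceeds the SCT. In particular, KRR has on average at most two more degrees of freedom than the Gaussian formula predicts. Both facts follow from an operator inequality valid for every data distribution.

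We also bound the thresholds from above. This proves that Sollich's "upper continuous" approximation to Gaussian process learning curves is a true upper bound on homogeneous spaces. We show that the "lower continuous" approximation is not a lower bound there.

## 1 Introduction

Given a kernel $K$, a ridge $\lambda>0$ and noisy values $y$ of a function $f^*$ at i.i.d. points $X=(x_1,\dots,x_N)$, the KRR predictor is
$$\hat f(x)=K(x,X)(G+N\lambda I_N)^{-1}y,\qquad G=K(X,X).$$
Jacot, Şimşek, Spadaro, Hongler and Gabriel [1] analyze it under a universality assumption that replaces the observations by Gaussian ones. They find that a principal component with eigenvalue $d_k$ is multiplied on average by about $d_k/(d_k+\vartheta)$, where the SCT $\vartheta$ solves a fixed-point equation. They estimate $\vartheta$ by $1/m_G(-\lambda)$, where $m_G$ is the Stieltjes transform of $G/N$. This estimate gives the denominator of their Kernel Alignment Risk Estimator (KARE).

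The assumption thus identifies three objects: the thresholds at which signal is actually captured, a fixed point, and a statistic of the training set. In low dimension and at small ridge, they separate. What does the statistic then measure, and does its error have a sign?

### 1.1 Contributions

Write $\vartheta_k$ for the true threshold of the $k$-th component. Let $m_n=\mathbb E\,\mathrm{Tr}(G_n+N\lambda I_n)^{-1}$, where $G_n$ is the Gram matrix of $n$ observations, so that $m_N=\mathbb E[m_G(-\lambda)]$.

1. For every distribution of observations, we bound $1/\vartheta_k$ by a weighted Stieltjes transform. For every kernel of infinite rank, the bound is attained as $k\to\infty$, up to two observations (Theorem 1).

2. For invariant kernels on homogeneous spaces the weights disappear, and we obtain
$$\frac1{m_{N+2}}\le\vartheta,\qquad \frac1{m_{N+2}}\le\inf_k\vartheta_k\le\frac1{m_N},$$
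the last inequality in infinite rank (Theorems 2 and 3). The anisotropic Marchenko–Pastur law is therefore extremal in this class, whatever the spectrum.

3. We bound all the $\vartheta_k$ from above by a logarithmic analogue of the SCT. This gives two-sided bounds on the bias for every true function (Corollary 4). It also removes the logarithmic oversampling from kernel quadrature with uniform i.i.d. nodes (Corollary 5).

4. We identify what the KARE measures without universality (Proposition 6). In the Bayesian setting, we show that the Gaussian formulas bound the KARE from above and the training error from below, but bound the risk in neither direction (Theorem 7).

The main proof removes two observations from the sample. The corresponding off-diagonal entry of the inverse Gram matrix is then minus a positive-definite kernel in those two observations. Terms that are usually shown to be small can instead be discarded because of their sign.

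### 1.2 Related Works

Non-asymptotic versions of the Gaussian formulas are proved in [2, 3] under concentration assumptions on the features. Their failure on low-dimensional data is studied in [4]. Our inequalities remain valid where the formulas are wrong. The KARE coincides with generalized cross-validation [5].

The closest result to Theorem 2 is due to Mourtada [6], who shows by Jensen's inequality that Marchenko–Pastur values are lower bounds for all *isotropic* distributions. That argument does not close for a general spectrum, and the unweighted statement becomes false without a further hypothesis (Section 3.2). Covariances reweighted by predictive variances, like the one in Theorem 1, appear in the replica approximation of Malzahn and Opper [7].

For Gaussian process regression, the bound of Opper and Vivarelli [8] amounts to $\vartheta_k\ge\lambda$. For a kernel with constant diagonal, the bound of [9] corresponds to thresholds $\lambda+(\sum_l d_l-d_k)/N$. Neither follows the SCT at small ridge. Sollich and Halees [10] study two sharper approximations, lower continuous (LC) and upper continuous (UC), which appear to bracket the learning curve in their simulations with periodic kernels. LC is the Bayesian risk formula of [1]. Theorem 7 decides both sides of this bracket for the class of homogeneous problems. Its proof uses the monotonicity and concavity of a one-step map, an idea from the analysis of randomly pivoted Cholesky [11].

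General guarantees for quadrature with i.i.d. nodes require logarithmic oversampling [12, 13]. The logarithm is known to be unnecessary for isotropic Sobolev spaces [14], and can be avoided with determinantal nodes [15].

### 1.3 Outline

Section 2 defines the thresholds. Section 3 compares them with the SCT and its estimate. Section 4 treats the KARE and the risk. Full proofs are in the Appendix.

## 2 Setup

### 2.1 Observations and Predictor

As in [1], observations are i.i.d. linear forms $o,o_1,o_2,\dots$, and $y_i=o_i(f^*)+\epsilon e_i$ with independent centered noises of unit variance. The classical setting is $o(f)=f(x)$ with $x\sim\sigma$.

The kernel is $K=\sum_k d_kf^{(k)}\otimes f^{(k)}$, where $d_1\ge d_2\ge\dots>0$ is a finite or summable sequence. The $f^{(k)}$ are orthonormal for $\langle f,g\rangle_S=\mathbb E[o(f)o(g)]$. Set
$$z_k=o(f^{(k)}),\qquad \phi=(\sqrt{d_k}\,z_k)_k\in\ell^2,\qquad T_K=\mathbb E[\phi\phi^T]=\mathrm{diag}(d_k).$$
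Our only standing assumption on the observations is $\mathbb E[z_kz_l]=\delta_{kl}$. We identify the reproducing kernel Hilbert space $\mathcal H$ with $\ell^2$ through the basis $\sqrt{d_k}f^{(k)}$.

Fix $N\ge1$ and put $s=N\lambda$. **When the number $n$ of observations varies, $s$ is kept fixed.** Define
$$B_n=G_n+sI_n,\qquad Q_n=\Big(sI+\sum_{i\le n}\phi_i\phi_i^T\Big)^{-1},\qquad A_n=I-sQ_n,\qquad \bar A_n=\mathbb E[A_n].$$
Then $A_N$ is the reconstruction operator of [1], which maps $f^*$ to the noiseless predictor. Its trace is the number of degrees of freedom.

### 2.2 Three Thresholds

For $\theta>0$, let $\tilde A_\theta=T_K(T_K+\theta I)^{-1}$. The SCT $\vartheta$ is the positive solution of
$$\frac s\vartheta+\sum_k\frac{d_k}{d_k+\vartheta}=N.\tag{1}$$

**Definition 1.** The *true threshold* $\vartheta_k\in(0,\infty)$ of the $k$-th component is defined by
$$a_k:=\langle f^{(k)},\bar A_Nf^{(k)}\rangle_S=(\bar A_N)_{kk}=\frac{d_k}{d_k+\vartheta_k}.$$

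**Definition 2.** For a scalar or operator-valued function $u$ of one observation, the *weighted Stieltjes transform* is
$$m_n[u]=\mathbb E\sum_{i=1}^n(B_n^{-1})_{ii}\,u(o_i),\qquad m_n=m_n[1].$$

Since $m_G(-\lambda)=\frac1N\mathrm{Tr}(G/N+\lambda I_N)^{-1}=\mathrm{Tr}\,B_N^{-1}$, the estimate of [1] is the empirical version of $1/m_N$.

### 2.3 Regular Observations

**Definition 3.** The observations are *$L$-regular* if the indices can be partitioned into finite blocks $J$, on each of which $d_k$ has a constant value $d_J$ and
$$\sum_{k\in J}z_k^2\le L|J|\quad\text{almost surely}.$$
They are *regular* if $L=1$. Equality then holds almost surely, since both sides have the same mean.

We write $a_J$ for the average of $a_k$ over $J$, and define $\vartheta_J$ by $a_J=d_J/(d_J+\vartheta_J)$.

Uniformly bounded eigenfunctions give $L$-regular observations. Our main examples are *homogeneous*: $K$ is continuous, and a compact group acts transitively on the inputs while preserving $K$ and $\sigma$. Splitting each eigenspace into irreducible subspaces gives blocks for which $\sum_{k\in J}f^{(k)}(x)^2$ is invariant, hence constant. Homogeneous problems are therefore regular, and Schur's lemma gives $\vartheta_k=\vartheta_J$ for $k\in J$.

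The three *standard examples*, all with uniform inputs, are:

- stationary kernels on a torus;
- dot-product kernels on a sphere;
- kernels on $\{\pm1\}^p$ that depend only on $(x_jx'_j)_{j\le p}$.

## 3 Mean Predictor and Signal Capture Threshold

### 3.1 A Bound for Every Distribution

**Theorem 1.** *For every distribution of observations,*
$$\bar A_{N+2}+\bar A_{N+1}(I-\bar A_N)^{-1}\bar A_{N+1}\preceq m_{N+2}[\phi\phi^T].\tag{2}$$
*Moreover, for every $k$,*
$$\frac1{\vartheta_k}\le m_{N+2}[z_k^2].\tag{3}$$
*If $K$ has infinite rank, then $1/\vartheta_k-m_N[z_k^2]\to0$ as $k\to\infty$.*

*Proof (sketch; see Appendix A.2).* In the expansion $A_n=\sum_{i,j}(B_n^{-1})_{ij}\phi_i\phi_j^T$, the diagonal terms have mean $m_n[\phi\phi^T]$. Each off-diagonal term carries a factor $-(g+g^3+g^5+\cdots)$, where $g$ is a positive-definite kernel in $(o_i,o_j)$ given the other observations. We drop all powers but the first, and bound the first by Cauchy–Schwarz. ∎

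**Remark.** If the sample size is Poisson distributed, no shift is needed. With $M$ the corresponding mean of $\sum_i(B^{-1})_{ii}\phi_i\phi_i^T$, inequality (2) becomes $\mathbb E[A]\preceq M(I+M)^{-1}$.

### 3.2 Comparison with the Gaussian SCT

**Theorem 2.** *Let*
$$\kappa(o)=\frac s\vartheta+\sum_k\frac{d_k\vartheta}{(d_k+\vartheta)^2}\,z_k^2.$$
*For every distribution of observations, $m_{N+2}[\kappa]\ge\mathbb E[\kappa]/\vartheta$. If $\kappa$ is constant, in particular for regular observations, then*
$$m_{N+2}\ge\frac1\vartheta\qquad\text{and}\qquad\mathbb E\,\mathrm{Tr}\,A_N\le\mathrm{Tr}\,\tilde A_\vartheta+2.\tag{4}$$

Three examples show the limits of this statement.

*The Gaussian value is attained asymptotically in the regular class.* Let the $z_k$ be independent signs. Fix $s$ and finitely many $c_j,\gamma_j>0$, and give the eigenvalue $c_j/N$ multiplicity $\lfloor\gamma_jN\rfloor$. By the Marchenko–Pastur theorem [16], $\frac1N\mathrm{Tr}\,B_N^{-1}$ converges almost surely to the positive solution $u$ of
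$$\frac1u=s+\sum_j\frac{\gamma_jc_j}{1+c_ju}.$$
By (1), $1/(N\vartheta)$ has the same limit. Hence $\vartheta m_N\to1$.

*The weight is needed in general.* Let $N$ be even. With probability $\frac12$, let $\phi$ be an isotropic Gaussian vector in $\mathbb R^{N/2}$. Otherwise, let it be $\sqrt s$ times a uniformly chosen basis vector of an orthogonal copy of $\mathbb R^D$. As the Gaussian variance and $D$ tend to infinity, $\mathbb E\,\mathrm{Tr}\,A_N$ tends to $\frac34N-O(\sqrt N)$, whereas (1) gives $\mathrm{Tr}\,\tilde A_\vartheta\to\frac23N$.

*Some shift is needed.* For regular observations and $N=1$, we have $1/m_1=s+\mathrm{Tr}\,T_K>\vartheta$.

### 3.3 Behavior of the True Thresholds

For $x>0$, let $\eta(x)$ be the positive solution of
$$\frac s\eta+\sum_k\log\Big(1+\frac{d_k}\eta\Big)=x,\tag{5}$$
and set
$$U(x)=s+\sum_k\frac{d_k\,\eta(x)}{d_k+\eta(x)},\qquad U(0)=s+\mathrm{Tr}\,T_K.$$
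Equation (5) is the UC equation of [10]. Since $\log(1+u)\ge u/(1+u)$, we have $\eta(N)\ge\vartheta$.

**Theorem 3.** *For $L$-regular observations, $N\ge2$ and every block $J$,*
$$\frac1{L\,m_{N+2}}\le\vartheta_J\le\eta\Big(\frac{N-1}L\Big).$$
*If the observations are regular and $K$ has infinite rank, then $\vartheta_J\to1/m_N$ along the sequence of blocks, and so*
$$\frac1{m_{N+2}}\le\inf_J\vartheta_J\le\frac1{m_N}.$$

The estimate of [1] therefore reports the threshold of the highest frequencies. Up to two observations, no component has a lower one.

**Remark.** The lower bounds can be read from a single training set. Replacing one observation changes $\mathrm{Tr}\,A_N=N-s\,m_G(-\lambda)$ by at most $1$. By McDiarmid's inequality and (9) below, regular observations satisfy, with probability at least $1-\delta$,
$$\max\Big(\frac\lambda\vartheta,\ \sup_J\frac\lambda{\vartheta_J}\Big)\le\lambda\,m_G(-\lambda)+\frac2N+\sqrt{\frac{\log(1/\delta)}{2N}}.$$

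**Corollary 4.** *In the three standard examples, for $N\ge2$ and every $f^*\in L^2(\sigma)$,*
$$\big\|(I-\tilde A_{1/m_{N+2}})f^*\big\|_S\le\big\|f^*-\mathbb E[\hat f]\big\|_S\le\big\|(I-\tilde A_{\eta(N-1)})f^*\big\|_S.$$
*If $d_k=\Theta(k^{-\beta}\log^\gamma(k+1))$ with $\beta>1$ and $\gamma\ge0$, then*
$$\eta(N-1)\le C(\lambda+d_N)\le C'\vartheta,$$
*with constants independent of $N$ and $\lambda$.*

The threshold of the constant function controls numerical integration. For i.i.d. nodes $x_i\sim\sigma$, let
$$\mathrm{err}_N=\min_{w\in\mathbb R^N}\ \sup_{\|f\|_{\mathcal H}\le1}\Big|\int f\,d\sigma-\sum_iw_if(x_i)\Big|.$$

**Corollary 5.** *For a homogeneous problem with the eigenvalue decay of Corollary 4, $\mathbb E[\mathrm{err}_N^2]\le Cd_N$.*

For example, the periodic Sobolev space of mixed smoothness $r>\frac12$ in $p$ variables has $d_k=\Theta(k^{-2r}\log^{2r(p-1)}(k+1))$. The root mean square error is then $O(N^{-r}\log^{r(p-1)}N)$. Logarithmic oversampling gives $O(N^{-r}\log^{rp}N)$.

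## 4 Risk Prediction and the KARE

### 4.1 What the KARE Measures

In our notation, the KARE is $\rho=N\|B_N^{-1}y\|^2/(\mathrm{Tr}\,B_N^{-1})^2$. Its population version on $n$ observations is
$$\bar\rho_n=\frac{n\,\mathbb E\|B_n^{-1}y\|^2}{m_n^2}.$$

Let $V_J$ be the average of $\mathrm{Var}\langle f^{(k)},\hat f\rangle_S$ over $k\in J$. For components carrying little signal, the Gaussian formulas of [1] say that $NV_J/a_J^2$ is approximately the risk. Without Gaussianity, this noise level is given by the KARE.

**Proposition 6.** *Suppose that the observations are regular, $K$ has infinite rank, and $o(f^*)$ is bounded. Then $NV_J/a_J^2\to\bar\rho_N$ along the sequence of blocks.*

### 4.2 Bayesian Setting

Let $f^*$ be a centered Gaussian process with covariance $K$, and take the optimal ridge $s=\epsilon^2>0$. Expectations now include $f^*$. Write $R$ for the risk, including test noise, and $\hat R$ for the training error.

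The Gaussian predictions of [1] are $N\vartheta$ for the risk and the KARE, and $N\lambda^2/\vartheta$ for the training error. The LC and UC approximations of $\mathbb E[R]$ in [10] are $N\vartheta$ and $U(N)$.

**Theorem 7.**

1. *For regular observations,*
$$\bar\rho_{N+2}\le(N+2)\vartheta,\qquad\mathbb E[\hat R]\ge\frac{N\lambda^2}\vartheta-\frac{2\epsilon^2}N.$$
2. *For $L$-regular observations, $\mathbb E[R]\le U(N/L)$. In particular, UC is an upper bound for every homogeneous problem.*
3. *Among stationary kernels on compact abelian groups, the ratio $\mathbb E[R]/(N\vartheta)$ takes arbitrarily small and arbitrarily large values, with $N$ arbitrarily large.*

**Remark.** The upper bounds cannot be improved by a constant factor. For $K(u,u')=\mathbf 1_{u=u'}$ on $\mathbb Z_D$ and $s\to0$, the expected risk tends to $(1-1/D)^N$ and $U(N)$ tends to $e^{-N/D}$. If $N/D\to\mu>0$ as $D\to\infty$, the limiting values of $D\vartheta_J$ and $D\eta(N-1)$ both tend to $1/(e^\mu-1)$.

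## 5 Conclusion

On homogeneous spaces, part of the universality assumption holds as an inequality at every sample size. Up to two observations, the Gaussian formula maximizes the degrees of freedom, and the training-data estimate of the SCT targets the lowest true threshold. A second fixed-point equation bounds all thresholds, and the Bayesian risk, from above.

We do not know whether the shift of two observations can be reduced to one. Our counterexample also leaves open whether LC is a lower bound, up to such a shift, for particular kernels such as the periodic Laplace or Gaussian kernel.

## Appendix A: Proofs

Sections A.1–A.3 prove the lower bounds on the thresholds, A.4–A.5 the upper bounds, and A.6–A.7 the results of Section 4.

### A.1 Resolvent Identities

The push-through identity gives
$$A_n=\sum_{i,j\le n}(B_n^{-1})_{ij}\phi_i\phi_j^T,\qquad\mathrm{Tr}\,A_n=n-s\,\mathrm{Tr}\,B_n^{-1}.\tag{6}$$
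Hence the Schur complement of $B_n$ in $B_{n+r}$ is
$$s\,\big(\delta_{ij}+\phi_i^TQ_n\phi_j\big)_{n<i,j\le n+r}.\tag{7}$$
Write $\phi=\phi_{n+1}$ and $v_n=s(1+\phi^TQ_n\phi)$. The Sherman–Morrison formula gives
$$Q_{n+1}=Q_n-\frac s{v_n}Q_n\phi\phi^TQ_n,\qquad Q_{n+1}\phi=\frac s{v_n}Q_n\phi.\tag{8}$$

Thus $A_n$ is nondecreasing in $n$, and $0\le\mathrm{Tr}\,A_{n+1}-\mathrm{Tr}\,A_n\le1$. By (6),
$$m_n\le m_{n+1}\le m_n+1/s.\tag{9}$$
Finally, operator convexity of the inverse gives $I-\bar A_n\succeq s(sI+nT_K)^{-1}$, so $I-\bar A_n$ has a bounded inverse.

### A.2 Proof of Theorem 1

Replacing $(\phi,s)$ by $(\phi/\sqrt s,1)$ changes neither side of (2). In Steps 1 and 2 we therefore take $s=1$. Let $n=N+2$ and $M=m_n[\phi\phi^T]$.

**Step 1: sign of the off-diagonal terms.** Write $\phi,\phi'$ for the last two feature vectors. By (6) and exchangeability,
$$M=\bar A_n-n(n-1)\,\mathbb E\big[(B_n^{-1})_{n-1,n}\,\phi\phi'^T\big].$$
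Let $\mathbb E'$ denote expectation given the first $N$ observations, and put $Q=Q_N$. Define
$$\psi=\frac\phi{\sqrt{1+\phi^TQ\phi}},\qquad\psi'=\frac{\phi'}{\sqrt{1+\phi'^TQ\phi'}},\qquad g=\psi^TQ\psi',\qquad P=\mathbb E'[\psi\psi^T].$$
The vectors $\psi,\psi'$ are conditionally i.i.d., and $|g|<1$. Inverting the $2\times2$ matrix (7) gives
$$-(B_n^{-1})_{n-1,n}\,\phi\phi'^T=\frac g{1-g^2}\,\psi\psi'^T=\sum_{j\text{ odd}}g^j\,\psi\psi'^T.$$

For every $x\in\ell^2$ and $j\ge1$, conditional independence gives
$$\mathbb E'\big[g^j(x^T\psi)(x^T\psi')\big]=\Big\|\mathbb E'\big[(x^T\psi)\,(Q^{1/2}\psi)^{\otimes j}\big]\Big\|^2\ge0.$$
For $j=1$ this equals $x^TPQPx$. The series may be integrated term by term, because the sum of the absolute values of its terms is
$$|(B_n^{-1})_{n-1,n}|\,|x^T\phi|\,|x^T\phi'|\le|x^T\phi|\,|x^T\phi'|,$$
which is integrable. Keeping only $j=1$ and using $n(n-1)\ge(N+1)^2$, we get
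$$M\succeq\bar A_{N+2}+(N+1)^2\,\mathbb E[PQP].\tag{10}$$

**Step 2: Cauchy–Schwarz.** By exchangeability and (8),
$$\bar A_{N+1}=(N+1)\,\mathbb E[Q_{N+1}\phi\phi^T]=(N+1)\,\mathbb E[QP].$$
Also $\mathbb E[Q]=I-\bar A_N$. For deterministic $x,w\in\ell^2$, expand
$$\mathbb E\big\|Q^{1/2}\big((N+1)Px-w\big)\big\|^2\ge0$$
and combine the result with (10):
$$x^TMx\ge x^T\bar A_{N+2}x+2\,w^T\bar A_{N+1}x-w^T(I-\bar A_N)w.\tag{11}$$
The choice $w=(I-\bar A_N)^{-1}\bar A_{N+1}x$ proves (2).

**Step 3: thresholds.** Inequality (11) is unchanged by the rescaling, so we return to general $s$. Let $x$ be the $k$-th basis vector, and take $w=\frac{a_k}{1-a_k}x$. Since $\bar A_n$ is nondecreasing in $n$,
$$d_k\,m_{N+2}[z_k^2]=M_{kk}\ge a_k+\frac{a_k^2}{1-a_k}=\frac{a_k}{1-a_k}=\frac{d_k}{\vartheta_k}.$$
This is (3).

**Step 4: high frequencies.** Write $z_{ik}=o_i(f^{(k)})$. By (6),
$$\frac1{d_k+\vartheta_k}=\frac{a_k}{d_k}=m_N[z_k^2]+\sum_{i\ne j}\mathbb E\big[(B_N^{-1})_{ij}\,z_{ik}z_{jk}\big].\tag{12}$$
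For fixed $i\ne j$, the variables $(z_{ik}z_{jk})_k$ are orthonormal, and $|(B_N^{-1})_{ij}|\le1/s$. By Bessel's inequality, the last sum tends to $0$ as $k\to\infty$.

By (3), $\vartheta_k\ge s/(N+2)$. Since $d_k\to0$, it follows that $1/\vartheta_k-1/(d_k+\vartheta_k)\to0$. ∎

### A.3 Proof of Theorem 2

Put $h_k=m_{N+2}[z_k^2]$ and $\tilde a_k=d_k/(d_k+\vartheta)$. The concave function $h\mapsto d_kh/(1+d_kh)$ lies below its tangent at $1/\vartheta$. So (3) gives
$$a_k\le\frac{d_kh_k}{1+d_kh_k}\le\tilde a_k+\tilde a_k(1-\tilde a_k)(\vartheta h_k-1).$$

We sum over $k$. All series converge, since $h_k\le(N+2)/s$. By (6) and (9), $\sum_ka_k=N-sm_N\ge N-sm_{N+2}$. By (1), $\sum_k\tilde a_k=N-s/\vartheta$. Therefore
$$0\le\frac s\vartheta(\vartheta m_{N+2}-1)+\sum_k\tilde a_k(1-\tilde a_k)(\vartheta h_k-1)=\vartheta\,m_{N+2}[\kappa]-\mathbb E[\kappa].$$

If $\kappa$ is constant, this reads $m_{N+2}\ge1/\vartheta$. In that case (9) gives
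$$\mathbb E\,\mathrm{Tr}\,A_N=N-sm_N\le N+2-sm_{N+2}\le N+2-\frac s\vartheta=\mathrm{Tr}\,\tilde A_\vartheta+2.\qquad∎$$

### A.4 Proof of Theorem 3

For $k$ in a block $J$, let $c_k(n)=c_J(n)$ be the average of $s\,d_l\,\mathbb E[(Q_n)_{ll}]$ over $l\in J$. Then
$$c_k(0)=d_k,\qquad\frac1{c_J(N)}=\frac1{d_J}+\frac1{\vartheta_J},\qquad b_n:=\mathbb E[v_n]=s+\sum_kc_k(n).$$

**Lemma 8.** *For $L$-regular observations and all $n\ge0$,*
$$c_J(n+1)\le c_J(n)-\frac{c_J(n)^2}{Lb_n}.$$

*Proof.* Let $\phi$ and $z$ belong to observation $n+1$, and put $\xi_k=s\sqrt{d_k}\,(Q_n\phi)_k$. By (8) and independence,
$$\mathbb E\sum_{k\in J}\frac{\xi_k^2}{v_n}=|J|\big(c_J(n)-c_J(n+1)\big),\qquad\mathbb E\sum_{k\in J}\xi_kz_k=|J|\,c_J(n).$$
By $L$-regularity, $\mathbb E[v_n\sum_{k\in J}z_k^2]\le L|J|b_n$. The Cauchy–Schwarz inequality gives the claim. ∎

**Lemma 9.** *For $L$-regular observations and all $n\ge0$, $b_n\le U(n/L)$.*

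*Proof.* On the nonnegative cone of $\ell^1$, define
$$b(c)=s+\sum_kc_k,\qquad F(c)_k=-\frac{c_k^2}{b(c)}.$$
The vector field $F$ is $3$-Lipschitz. Differentiation shows that its flow is
$$\Phi_x(c)_k=\frac{c_k}{1+c_kt},\qquad\text{where }\ st+\sum_k\log(1+c_kt)=x.$$
Put $u_x(c)=b(\Phi_x(c))$, so that $u_x(c(0))=U(x)$. We need two properties of $u$.

*(a) The function $u_x$ is nondecreasing and concave in $c$.* For $0<\tau\le1$, the map $c\mapsto c+\tau F(c)$ preserves the cone. Its coordinates are concave, because $c_k^2/b(c)$ is convex. Its off-diagonal partial derivatives are nonnegative, and its diagonal ones are $1-\tau+\tau(1-c_k/b(c))^2\ge0$. Its iterates are therefore nondecreasing and concave. So is $\Phi_x$, which is a limit of such iterates by the convergence of Euler's method.

*(b) The function $u_x(c)$ is convex in $x$.* Along the flow,
$$\partial_x^2u=\frac{2\sum_kc_k^3}{b^2}-\frac{(\sum_kc_k^2)^2}{b^3}\ge0,$$
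since $(\sum c_k^2)^2\le\sum c_k^3\sum c_k\le b\sum c_k^3$.

By (a), for $0<\tau\le1/L$,
$$u_x\big(c+F(c)/L\big)-u_x(c)\le\frac{u_x(c+\tau F(c))-u_x(c)}{L\tau}.$$
The function $u_x$ is Lipschitz, and $c+\tau F(c)=\Phi_\tau(c)+O(\tau^2)$. Hence the right side tends to $\partial_xu_x(c)/L$ as $\tau\to0$. By (b), this limit is at most $u_{x+1/L}(c)-u_x(c)$.

Lemma 8 says that $c(n+1)\le c(n)+F(c(n))/L$ coordinatewise. By monotonicity,
$$u_x(c(n+1))\le u_{x+1/L}(c(n))\qquad\text{for all }x\ge0.$$
Iterating gives $b_n=u_0(c(n))\le u_{n/L}(c(0))=U(n/L)$. ∎

**Upper bound.** Lemma 8 gives $1/c_J(n+1)\ge1/c_J(n)+1/(Lb_n)$. By (5), the function $t(x)=1/\eta(x)$, with $t(0)=0$, has the nondecreasing derivative $t'=1/U$. By Lemma 9,
$$\frac1{\vartheta_J}\ge\sum_{n=0}^{N-1}\frac1{Lb_n}\ge\frac1L\sum_{n=1}^{N-1}t'(n/L)\ge t\Big(\frac{N-1}L\Big).$$

**Lower bound.** The average of $h_k=m_{N+2}[z_k^2]$ over $J$ is at most $Lm_{N+2}$. Averaging $a_k\le d_Jh_k/(1+d_Jh_k)$ over $J$ and using concavity gives $1/\vartheta_J\le Lm_{N+2}$.

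**Limit.** For regular observations, the average of $m_N[z_k^2]$ over $J$ equals $m_N$. Averaging (12) gives $1/(d_J+\vartheta_J)=a_J/d_J\to m_N$. Since $d_J\to0$, we obtain $\vartheta_J\to1/m_N$. ∎

### A.5 Proofs of Corollaries 4 and 5

**Bias.** In the standard examples, $L^2(\sigma)$ is a sum of pairwise inequivalent real irreducible subspaces. These are the Fourier modes, the spherical harmonics of each degree, or the monomials.

The bounded operator $f^*\mapsto\mathbb E[\hat f]$ commutes with the group, so it preserves each subspace. It vanishes on the subspaces where $T_K$ vanishes, since its range lies in $\mathcal H$. On each of the others it is symmetric, hence equal to the scalar $d_J/(d_J+\vartheta_J)$. The two-sided bound now follows from Theorem 3.

**Decay.** Fix $1<\beta'<\beta$. We have $d_k/d_j\le C(j/k)^\beta$ for $k\le j$, and $d_k/d_j\le C(j/k)^{\beta'}$ for $k>j$. Hence
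$$\sum_k\log(1+d_k/d_j)\le C_0\,j.$$
Take $j=\lfloor(N-1)/(2C_0)\rfloor$. If $j\ge1$, equation (5) gives
$$\eta(N-1)\le\max\Big(\frac{2s}{N-1},\,d_j\Big)\le C(\lambda+d_N).$$
The finitely many remaining values of $N$ are covered by $\eta(x)\le(s+\mathrm{Tr}\,T_K)/x$. Finally, (1) gives $\vartheta\ge\max(\lambda,d_{2N})$, and $d_{2N}=\Theta(d_N)$.

**Quadrature.** The constant function is an eigenfunction. If its eigenvalue is zero, then $\mathrm{err}_N=0$. Otherwise it forms a block $\{k\}$, and integration is represented in $\ell^2$ by the vector $\zeta$ equal to $\sqrt{d_k}$ times the $k$-th basis vector. For every $s>0$,
$$\mathrm{err}_N^2\le\min_w\Big(\Big\|\zeta-\sum_iw_i\phi_i\Big\|^2+s\|w\|^2\Big)=s\,\zeta^TQ_N\zeta.$$
The right side has mean $d_k(1-a_k)\le\vartheta_k$. For $N\ge2$, Theorem 3 and the decay estimate with $\lambda=d_N$ bound this by $Cd_N$. The case $N=1$ is immediate. ∎

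### A.6 Proof of Proposition 6

Let $\alpha=B_N^{-1}y$, so that $\langle f^{(k)},\hat f\rangle_S=d_k\sum_i\alpha_iz_{ik}$. Given the observations, the conditional means of $\alpha_i$ and $\alpha_i\alpha_j$ are bounded. As in Step 4 of A.2, Bessel's inequality gives
$$\mathbb E[\alpha_iz_{ik}]\to0,\qquad\mathbb E[\alpha_i\alpha_jz_{ik}z_{jk}]\to0\quad(i\ne j)$$
as $k\to\infty$. By regularity, the remaining term $\mathbb E\sum_i\alpha_i^2z_{ik}^2$ averages over each block to $\mathbb E\|\alpha\|^2$. Thus $V_J/d_J^2\to\mathbb E\|\alpha\|^2$. Averaging (12) gives $a_J/d_J\to m_N$, and the result follows. ∎

### A.7 Proof of Theorem 7

Given $n$ observations, the labels have covariance $B_n$, and KRR is the best linear predictor. Hence
$$\bar\rho_n=\frac n{m_n},\qquad\mathbb E[\hat R]=\frac{s^2m_N}N,\qquad\mathbb E[R]=\mathbb E[v_N]=b_N.$$
Part 1 follows from (4) and (9). Part 2 is Lemma 9.

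For Part 3, note that as $s\to0$, the variable $v_N$ decreases to the squared distance from $\phi_{N+1}$ to the span of $\phi_1,\dots,\phi_N$.

**Large ratio.** Take $K(u,u')=\mathbf 1_{u=u'}$ on $\mathbb Z_D$, with $N>D\ge2$. As $s\to0$, we have $b_N\to(1-1/D)^N>0$. Meanwhile (1) gives $N\vartheta\le sN/(N-D)\to0$.

**Small ratio.** Fix an integer $\mu\ge2$, and put $q=e^{-\mu}$ and $N=\mu D$. Let $p$ be the largest even integer not exceeding $N-D+qD/2$. On $(\mathbb R/2\pi\mathbb Z)\times\mathbb Z_D$, consider
$$K\big((x,u),(x',u')\big)=2\sum_{j=1}^{p/2}\cos j(x-x')+\mathbf 1_{u=u'}.$$
Its eigenvalues are $1$, with multiplicity $p$, and $1/D$, with multiplicity $D$. Its features are $\phi=(\chi(x),\delta_u)$, where $\chi(x)=\sqrt2(\cos jx,\sin jx)_{j\le p/2}$ and $\delta_u$ is a basis vector of $\mathbb R^D$.

At $\theta=q/(2D)$, for large $D$,
$$\sum_k\frac{d_k}{d_k+\theta}=\frac p{1+\theta}+\frac D{1+q/2}=N+\frac{q^2/4}{1+q/2}\,D+O(1)>N.$$
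By (1), $\vartheta\ge\theta$. Hence $N\vartheta\ge\mu q/2$ for every $s>0$.

Let $W$ be the number of values of $u$ missing from the sample. Its mean is $(q+o(1))D$. By McDiarmid's inequality, $W\ge qD/2$ with probability at least $1-e^{-cD}$, where $c>0$ depends only on $\mu$. On this event, the number of observations that repeat an earlier value of $u$ is $N-D+W\ge p$.

Each such observation $i$ puts the vector $(\chi(x_i)-\chi(x_{i'}),0)$ in the span of the features, where $i'$ is the first observation with the same $u$. Given $x_{i'}$, a proper subspace of $\mathbb R^p$ contains $\chi(x)-\chi(x_{i'})$ for only finitely many $x$, because a nonconstant trigonometric polynomial has finite level sets. So each repetition almost surely adds a dimension, until all of $\mathbb R^p\times\{0\}$ is spanned.

The squared distance from a new feature to the span is then $1$ if its value of $u$ is missing from the sample, and $0$ otherwise. Outside the event, it is at most $1+p$. Therefore
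$$\lim_{s\to0}b_N\le(1-1/D)^N+(1+p)e^{-cD}=q+o(1).$$
Choosing $D$ large and then $s$ small gives $\mathbb E[R]/(N\vartheta)\le3/\mu$. Since $\mu$ is arbitrary, this proves Part 3. ∎
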